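# A Short Analysis of Sketch-based Sampling on Sparse Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main result on the sketch-based sampling algorithm of Li, Church and Hastie: sketches of sparse rows estimate any sum over columns with the variance of a random sample, at a sampling rate fixed by the least well sampled row. We assume a uniform random permutation of the columns and sketches of at least four entries. For $m$ rows and smallest sketch size $k\ge\log(2m)$, the two approximations for the effective sample size hold with relative error $O(\sqrt{\log(2m)/k})$. The original claim of exact unbiasedness is false, but becomes true when one column is discarded. For fixed $m$, large $k$ and small sampling rates, both the original and the corrected estimator obey the original variance formula. The proof rests on one symmetry: shuffling the retained columns does not change which columns are retained.

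**Keywords:** Conditional Random Sampling, Sketches, Exchangeability

## 1. Introduction

Small coordinated samples are a standard way to compare the rows of a large sparse matrix (Broder, 1997; Beyer et al., 2007; Cohen and Kaplan, 2009; Dasgupta et al., 2015). The algorithm of Li, Church and Hastie (2006), hereafter LCH, uses one sketch per row to estimate associations, joint histograms and inner products.

Consider $m$ rows $u_1,\dots,u_m$ of a matrix with $D$ columns. Row $i$ has $f_i$ non-zero entries. The columns are permuted at random, and the sketch of row $i$ keeps its first $k_i$ non-zero entries with their positions. The *effective sample size* $D_s$ is the first position at which some sketch ends. The sketches reveal all entries of the $m$ rows in the first $D_s$ columns.

LCH do not state a numbered theorem. Their central result is that these columns can be used as a random sample, in the following sense.

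- *The sample has a predictable size.* $\mathrm E(D_s/D)\approx\min_i k_i/f_i$ and $\mathrm E(D/D_s)\approx\max_i f_i/k_i$. These are their equations (3) and (4).
- *Scaling up estimates any column sum.* For $a=\sum_j g(j)$, the sample sum multiplied by $D/D_s$ is unbiased, with variance $\mathrm E(D/D_s)\big(\sum_j g(j)^2-a^2/D\big)$ when $D_s\ll D$. Their equations (7), (14) and (19) are instances.

We prove this result with explicit error bounds, after one necessary correction.

### 1.1 The Last Column

The column in position $D_s$ completes a sketch, so it is never zero. This biases the estimator. For example, take $D=2$ and a single row with $f_1=k_1=1$. The estimate of $f_1$ is $2/D_s$, whose mean is $3/2$. Section 2.2 shows that some bias remains at larger sketch sizes.

The remedy, due to Li, Church and Hastie (2008), is to use only the first $D_s-1$ columns. We prove that this estimator is exactly unbiased and that the original estimator is close to it.

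### 1.2 The Argument in Brief

Figure 1 shows why the last column is the only obstacle.

| position | 1 | 2 | 3 | 4 | 5 | 6 | **7** | 8 |
|---|---|---|---|---|---|---|---|---|
| $u_1$ | 1 | 0 | 1 | 0 | 0 | 0 | **1** | 1 |
| $u_2$ | 0 | 1 | 1 | 0 | 0 | 0 | **0** | 1 |

*Figure 1: With $k_1=k_2=3$ we have $D_s=7$. Every rearrangement of the first six columns leaves $D_s=7$. Exchanging columns 6 and 7 does not.*

The first few columns are therefore a uniform draw from the whole matrix, and also a uniform draw from the retained sample. We compare these two descriptions three times.

- One column gives the mean.
- Two columns give the variance.
- $r$ columns bound the $r$th moment of the scaling factor.

### 1.3 Paper Organization

Section 2 states the theorem and proves the symmetry. Section 3 deduces the covariance formula for estimation with known margins, and Section 4 compares the argument with earlier ones. Appendices A to C prove the theorem. Appendix D proves the corollary.

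## 2. Theoretical Framework

Let $\Omega=\{1,\dots,D\}$, and let $\mathrm P_i\subseteq\Omega$ be the support of $u_i$, so that $f_i=|\mathrm P_i|$. Let $j_1,\dots,j_D$ be a uniformly random ordering of $\Omega$. For $k_i\le f_i$, let $Z_i$ be the position of the $k_i$th element of $\mathrm P_i$ in this ordering. Put

$$D_s=\min_i Z_i,\qquad T=D_s-1,\qquad S=\{j_1,\dots,j_T\},$$

$$k=\min_i k_i,\qquad \rho=\max_i\frac{f_i}{k_i}.$$

Note that $T\ge k-1$. The supports may overlap in any way.

For an arbitrary $g:\Omega\to\mathbb R$, write

$$a=\sum_{j}g(j),\qquad V=\sum_j\Big(g(j)-\frac aD\Big)^2=\sum_j g(j)^2-\frac{a^2}{D}.$$

The original *margin-free* estimator and its corrected version are

$$\hat a_{MF}=\frac D{D_s}\sum_{t\le D_s}g(j_t),\qquad \hat a=\frac DT\sum_{t\le T}g(j_t).$$

Both can be computed from the sketches whenever $g(j)$ is a function of $u_{1,j},\dots,u_{m,j}$.

For $k\ge4$, define $\varepsilon$ by

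$$1+\varepsilon=\min_{1\le r\le k-3}\ \frac{m^{1/r}\,k}{k-r-2},\tag{1}$$

where $r$ is an integer. Every term is at least $1+3/k$, and the term $r=1$ is at most $4m$. If $\log(2m)\le k$, then taking $r$ of order $\sqrt{k\log(2m)}$ gives $\varepsilon=O(\sqrt{\log(2m)/k})$, with an absolute constant.

**Theorem 1.** *Suppose $4\le k_i\le f_i$ for all $i$.*

*(a) The effective sample size satisfies*
$$\rho\ \le\ \frac1{\mathrm E(D_s/D)}\ \le\ \mathrm E\Big(\frac D{D_s}\Big)\ \le\ (1+\varepsilon)\rho .$$

*(b) For every $g$, we have $\mathrm E(\hat a)=a$ and*
$$\mathrm{Var}(\hat a)=\frac D{D-1}\,(\theta-1)\,V\qquad\text{for some }\theta\text{ with }|\theta-\rho|\le\varepsilon\rho .$$

*(c) For every $g$,*
$$\mathrm E(\hat a_{MF}-\hat a)^2\le\frac{9m}{k}\,\rho V .$$

### 2.1 Properties of the Sample

Part (a) contains both approximations (3) and (4) of LCH. It is proved in Appendix A. Like the other parts, it depends on the following lemma.

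**Lemma 2.** *Given $S$, the sequence $j_1,\dots,j_T$ is a uniformly random ordering of $S$.*

*Proof.* $T$ is the largest $t$ for which $\{j_1,\dots,j_t\}$ contains fewer than $k_i$ elements of every $\mathrm P_i$. Rearranging the first $T$ columns changes none of these sets with $t\ge T$. It therefore changes neither $T$ nor $S$. ∎

So for $r<k$, the columns $j_1,\dots,j_r$ are $r$ draws without replacement from $\Omega$. Conditionally on $S$, they are also $r$ draws without replacement from $S$.

The lemma does not say that $S$ is uniform given its size, which is false in general. For $m=1$, the set $S$ always contains exactly $k_1-1$ non-zero columns.

**Historical note** Lemma 2 is the sufficiency argument of fixed-cost sequential sampling (Pathak, 1976; see also Kremers and Robson, 1987). There one samples until a budget is exhausted, sets the last unit aside, and conditions on the rest. This gives unbiased estimators of the mean and of its variance. The sketch sizes here act as $m$ simultaneous budgets.

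### 2.2 Estimation

Fix $m$ and let $k\to\infty$. Parts (b) and (c), proved in Appendices B and C, show that both estimators have variance

$$\big(\rho-1+o(\rho)\big)\,V,$$

uniformly in the data and in $g$. They also show that the squared bias of $\hat a_{MF}$ is $o(\rho V)$.

The term $-1$ is the finite population correction, which LCH drop by assuming $D_s\ll D$. In that regime $\rho\to\infty$, and part (a) turns the variance into $(1+o(1))\,\mathrm E(D/D_s)\,V$. Two choices of $g$ give their formulas.

- *Associations and histograms.* If $g$ is the indicator of a cell containing $x$ columns, $0<x<D$, then $V=\big(\frac1x+\frac1{D-x}\big)^{-1}$. This gives their (7) and (14).
- *Inner products.* If $g(j)=u_{1,j}u_{2,j}$, then $V=\sum_j u_{1,j}^2u_{2,j}^2-a^2/D$. This gives their (19).

Part (c) cannot be replaced by exact unbiasedness. Take $m=1$ and $4\le k\le f_1<D$, and let $g$ be the indicator of $\mathrm P_1$. Then

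$$\hat a_{MF}=\frac{kD}{Z_1}\ \ge\ \frac{(k-1)D}{Z_1-1}=\hat a,$$

with strict inequality whenever $Z_1>k$. That event has positive probability, so $\mathrm E(\hat a_{MF})>a$.

## 3. Estimation With Known Margins

The covariance formulas of LCH for constrained tables follow from Theorem 1.

Partition the columns into cells according to their (binned) entries. Let $x=(x_c)$ be the vector of cell sizes, all positive. Let $s=(s_c)$ be the cell counts among the first $T$ columns, or among the first $D_s$ columns.

Suppose the margins $\mathbf Cx$ are known and include the total $D$. The estimator $\hat x_{MLE}$ of LCH maximizes $\sum_c s_c\log x'_c$ subject to $\mathbf Cx'=\mathbf Cx$ and $x'\succeq s$. Let the columns of $\mathbf B$ be a basis of $\ker\mathbf C\neq\{0\}$, and put

$$\Delta=\mathrm{diag}(x),\qquad \Sigma=\mathbf B\,(\mathbf B^{\mathrm T}\Delta^{-1}\mathbf B)^{-1}\mathbf B^{\mathrm T}.$$

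**Corollary 3.** *Fix $m$ and $\mathbf C$. Suppose $k\to\infty$, $\min_c x_c/\rho\to\infty$ and $\liminf\rho>1$. For any vector $e$ with $v=e^{\mathrm T}\Sigma e>0$,*

$$e^{\mathrm T}(\hat x_{MLE}-x)=L+o_p(\sqrt{\rho v}),$$

*where $\mathrm E(L)=0$ and $\mathrm{Var}(L)=(1+o(1))(\rho-1)\,v$.*

In this sense the asymptotic covariance is $(\rho-1)\Sigma$. Up to the finite population correction, this is the matrix in Appendices B and D of LCH. For a $2\times2$ table, $\mathbf B=(1,-1,-1,1)^{\mathrm T}$, and each cell has $v=(\sum_c 1/x_c)^{-1}$. This is their (11), in which $f_2-x_2$ should read $f_2-x_1$.

## 4. Comparisons With Earlier Analyses

LCH derive their (3) from the distribution, mean and variance of each $Z_i$. They pass to (4) by an informal approximation of a reciprocal. Their variances come from a conditional multinomial model, which is not the true conditional law. Li, Church and Hastie (2008) give a rigorous analysis of the corrected estimator for the Hamming norm, and an approximate variance formula for general statistics.

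The closest rigorous results for several sketches use independent continuous hash values, and scale by the reciprocal of a hash threshold. Cohen and Kaplan (2009) prove unbiasedness and variance comparisons by rank conditioning, following Duffield et al. (2007). Dasgupta et al. (2015) and Ting (2017) extend this method. Daliri et al. (2023a) give a very short variance bound for one priority sample, and Daliri et al. (2023b) treat inner products. These proofs construct auxiliary thresholds with one or two items left out.

We borrow an idea from Daliri et al. (2023a), who bound the mean reciprocal threshold by applying unbiasedness to a sample of known size. Lemma 4 is a version of that step for $r$th moments and several rows.

The present argument differs from these analyses in three ways.

- It needs no formula for the distribution of an order statistic, no integration, and no case analysis of thresholds.
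- One lemma handles the mean, the variance and the scaling factor, for any number of rows and unequal sketch sizes.
- It bounds the variance from both sides in the permutation model of LCH, and it covers their original estimator.

We have not found the bounds of Theorem 1 in earlier work. We do not revisit the experiments of LCH, their normal-model estimator, or their comparisons with other sketches.

## 5. Conclusion

Once the last column is set aside, the sample recovered from the sketches is in uniformly random order. Under a uniform permutation and for $k\ge4$, this yields exact unbiasedness, together with explicit bounds on the sample size and the variance. For a fixed number of rows and large sketches, restoring the last column has only a lower-order effect.

## Appendix A. Analysis of the Sample Size

Write $(n)_r=n(n-1)\cdots(n-r+1)$. The next lemma does not require $k\ge4$.

**Lemma 4.** *For every integer $r$ with $1\le r<k$,*

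$$\mathrm E(D_s)\le\frac D\rho,\qquad \mathrm E\Big[\Big(\frac DT\Big)^r\Big]\le\sum_i\frac{(f_i)_r}{(k_i-1)_r}\le\sum_i\Big(\frac{f_i}{k_i-r}\Big)^r .$$

*Proof.* The positions of $\mathrm P_i$ cut $[0,D+1]$ into $f_i+1$ gaps. Their lengths form a uniformly random composition of $D+1$, so they have equal means. Hence

$$\mathrm E(D_s)\le\mathrm E(Z_i)=\frac{k_i(D+1)}{f_i+1}\le\frac{k_iD}{f_i}\qquad\text{for every }i.$$

Next let $N_i=|S\cap\mathrm P_i|$. Compute the probability that $j_1,\dots,j_r$ all lie in $\mathrm P_i$, first by Lemma 2 and then directly:

$$\mathrm E\Big[\frac{(N_i)_r}{(T)_r}\Big]=\frac{(f_i)_r}{(D)_r}.$$

The column after $S$ completes a sketch, so $N_i=k_i-1$ for at least one $i$. Since $T\le D$, it follows that

$$\Big(\frac DT\Big)^r\le\frac{(D)_r}{(T)_r}\le\frac{(D)_r}{(T)_r}\sum_i\frac{(N_i)_r}{(k_i-1)_r}.$$

Take expectations. ∎

By Jensen's inequality, the lemma gives

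$$\mathrm E\Big(\frac DT\Big)\le m^{1/r}\max_i\frac{f_i}{k_i-r}.\tag{2}$$

**Proof of Theorem 1(a).** The first inequality is in Lemma 4, and the second is Jensen's. The third follows from (2) and (1), because $D_s>T$ and $f_i/(k_i-r)\le\rho k/(k-r)$. ∎

*Remark.* The error estimate in Appendix A of LCH improves at high sampling rates, and so does Lemma 4. With $q=1-1/\rho$, each factor of $(f_i)_r/(k_i-1)_r$ is at most

$$\frac{f_i-r+1}{k_i-r}\le\rho\Big(1+\frac{rq+1}{k-r}\Big).$$

Suppose $\log(2m)\le k$, and take $r\le k/2$ of order $\min\{k,\sqrt{k\log(2m)/q}\}$. The relative error in (a) is then $O\big(\sqrt{q\log(2m)/k}+\log(2m)/k\big)$.

## Appendix B. Mean and Variance

**Proof of Theorem 1(b).** Put $X=g(j_1)$, $Y=g(j_2)$ and $W=(X-Y)^2/2$. By Lemma 2, $\hat a/D=\mathrm E(X\mid S)$. Therefore $\mathrm E(\hat a)=D\,\mathrm E(X)=a$.

For two draws without replacement from any $n\ge2$ numbers, the square of the mean of those numbers is

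$$\tfrac1n\mathrm E(X^2)+\big(1-\tfrac1n\big)\mathrm E(XY)=\mathrm E(XY+W/n).$$

Apply this to $S$, using Lemma 2, and then to $\Omega$:

$$(\hat a/D)^2=\mathrm E(XY+W/T\mid S),\qquad (a/D)^2=\mathrm E(XY+W/D).$$

Taking expectations and subtracting gives

$$\mathrm{Var}(\hat a)=D\;\mathrm E\Big[\Big(\frac DT-1\Big)W\Big].$$

If $V=0$ there is nothing more to prove. Otherwise $\mathrm E(W)=V/(D-1)>0$, and the variance formula holds with

$$\theta=\frac{\mathrm E(WD/T)}{\mathrm E(W)}.$$

This $\theta$ is a weighted average of the values of $\mathrm E(D/T\mid j_1,j_2)$. It remains to bound those values.

Given $j_1,j_2$, the other columns form the same experiment, which we mark with primes. Here $D'=D-2$ and $T'=T-2$. Both $f_i$ and $k_i$ are reduced by $|\mathrm P_i\cap\{j_1,j_2\}|\le2$, so $\rho'\ge\rho$. Since $D/T\le D'/T'$, inequality (2) gives, for $r\le k-3$,

$$\mathrm E\Big(\frac DT\,\Big|\,j_1,j_2\Big)\le m^{1/r}\max_i\frac{f_i}{k_i-2-r}.$$

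For the minimizing $r$ in (1), this is at most $(1+\varepsilon)\rho$.

In the other direction, $T=D_s'+1$ and $D/\rho\ge k$. Lemma 4 therefore gives

$$\mathrm E(T\mid j_1,j_2)\le1+\frac D\rho\le\Big(1+\frac1k\Big)\frac D\rho .$$

By Jensen's inequality, $\mathrm E(D/T\mid j_1,j_2)\ge\rho/(1+1/k)\ge(1-\varepsilon)\rho$. ∎

## Appendix C. Restoring the Last Column

**Proof of Theorem 1(c).** Let $h=g-a/D$, so that $\sum_jh(j)^2=V$. From the definitions,

$$\hat a_{MF}-\hat a=\frac D{D_s}\,h(j_{D_s})-\frac{\hat a-a}{D_s}.$$

The first term equals $(D/Z_i)\,h(j_{Z_i})$ for some $i$. The order within $\mathrm P_i$ is independent of the set of positions that $\mathrm P_i$ occupies. So $j_{Z_i}$ is uniform on $\mathrm P_i$ and independent of $Z_i$. Apply Lemma 4 to row $i$ alone, with $r=2$. The second moment of the first term is then at most

$$\sum_i\mathrm E\Big[\Big(\frac D{Z_i}\Big)^2\Big]\frac V{f_i}\le V\sum_i\frac{f_i}{(k_i-2)^2}\le\frac{4m}k\,\rho V .$$

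For the second term, $\theta\le D$ gives $\mathrm{Var}(\hat a)\le\theta V\le4m\rho V$. Since $D_s\ge k\ge4$, its second moment is at most $m\rho V/k$. The triangle inequality in $L^2$ gives the constant $(2+1)^2=9$. ∎

## Appendix D. Covariance Under Margin Constraints

**Proof of Corollary 3.** Let $\hat x$ be $s$ multiplied by $D/T$ or $D/D_s$, according to the sample used. Put $y=(\rho\Delta)^{-1/2}(\hat x-x)$ and $n_c=x_c/\rho\to\infty$. Theorem 1 shows that $y=O_p(1)$, and that the two choices of sample give values of $y$ differing by $o_p(1)$.

Write $x'=x+(\rho\Delta)^{1/2}z$. The margin constraints say that $z$ lies in $H=\Delta^{-1/2}\ker\mathbf C$. The orthogonal projection onto $H$ is $\Pi=\Delta^{-1/2}\Sigma\Delta^{-1/2}$. Since the total is fixed, $\sum_cz_c\sqrt{n_c}=0$ on $H$.

Up to a positive factor and an additive constant, the objective on $H$ is

$$\sum_c(n_c+y_c\sqrt{n_c})\log\Big(1+\frac{z_c}{\sqrt{n_c}}\Big)=y^{\mathrm T}z-\tfrac12\|z\|^2+o(1),$$

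uniformly for bounded $y$ and $z$. The quadratic is maximized on $H$ at $\Pi y$, and is smaller by $\delta^2/2$ at distance $\delta$ from that point. The objective is concave, so its maximizer on $H$ is $z^*=\Pi y+o_p(1)$.

We check that the constraint $x'\succeq s$ is inactive. For $U=\rho D_s/D$, Theorem 1(a) gives $\mathrm E(U+1/U-2)\le\varepsilon\to0$, so $U\to1$ in probability. Hence $s_c=(1+o_p(1))\,x_c/\rho$, whereas the maximizer has $x'_c=(1+o_p(1))\,x_c$. Since $\liminf\rho>1$, the constraint is inactive with probability tending to one.

Finally, $z^*\in H$ and $\|\Pi\Delta^{1/2}e\|^2=v$. Therefore

$$e^{\mathrm T}(\hat x_{MLE}-x)=L+o_p(\sqrt{\rho v}),\qquad L=e^{\mathrm T}\Sigma\Delta^{-1}(\hat x-x),$$

where we may take $\hat x$ from the first $T$ columns. This $L$ is $\hat a-a$ for the function $g$ that equals $(\Delta^{-1}\Sigma e)_c$ on cell $c$. For this $g$ we have $a=\mathbf 1^{\mathrm T}\Sigma e=0$ and $V=e^{\mathrm T}\Sigma\Delta^{-1}\Sigma e=v$. Theorem 1(b) gives the stated mean and variance. ∎
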